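# Nested Implications in Higher-Order MSL: Ackermann-Completeness and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jochems, Jones and Ramsay showed that provability for monadic shallow linear (MSL) Horn clauses remains decidable when function symbols have higher types. Their procedure produces nested implications, but does not take them as input. We determine what happens to provability when the body of a clause may assume further MSL clauses. The answer depends on the variables that an assumed clause captures from its surroundings. If they are all individuals, the problem is decidable at every order and is Ackermann-complete. Hardness holds already at first order, with one captured variable per clause. If one clause captures one variable of type $\iota\to\iota$, the problem is undecidable at order two, even with a single predicate and no existential quantifiers. The upper bound rests on a finiteness theorem, in the style of Diego's, for stores to which tuples of formulas can be added but never removed.

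## 1 Introduction

MSL clauses are a useful target for program analysis because they combine arbitrary clause bodies with a decision procedure. The class was found by Weidenbach [1999] and, under the name $\mathcal H1$, by Nielson et al. [2002]; see Goubault-Larrecq [2005]. Jochems et al. [2023] lifted it to function symbols of all simple types. Provability in their class $\mathsf{MSL}(\omega)$ is decidable, and is elementary at each fixed order.

Their proof leaves the Horn fragment. Its solved forms, the higher-order automaton clauses, are hereditary Harrop formulas, in which clause bodies make assumptions. There are finitely many of them because a typing discipline keeps the assumptions local: an assumption may neither concern a symbol of the signature nor mention a variable from further out. In this paper we ask how far decidability extends when the *input* may make assumptions that do both.

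### 1.1 MSL clauses with nested implications

We write $C\supset G$ for the goal that is proved by adding the clause $C$ to the program and then proving $G$. This gives a form of dynamic binding. For example, let $V\,t$ mean that running $t$ may lead to a violation. Exception handlers can be over-approximated by letting a throw reach any handler installed so far:

$$\big((V\,h\Rightarrow V\,\mathsf{throw})\supset V\,b\big)\ \Rightarrow\ V(\mathsf{catch}\ h\ b).\tag{1}$$

If exceptions carry a value, the clause becomes

$$\big((\forall e.\ V(h\,e)\Rightarrow V(\mathsf{throw}\ e))\supset V\,b\big)\ \Rightarrow\ V(\mathsf{catch}\ h\ b).\tag{2}$$

All the heads here are monadic, shallow and linear. The new feature is that the inner clause *captures* the variable $h$, so a proof can accumulate unboundedly many different instances of it. In (1) the captured variable has type $\iota$, and in (2) it has type $\iota\to\iota$. We show that this difference separates decidability from undecidability.

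### 1.2 Contributions of this paper

All results concern provability in the proof system of Jochems et al., extended by the rule for $\supset$.

*I. Decidability when individuals are captured.* If every captured variable has type $\iota$, then provability is decidable in Ackermannian time (Theorem 4.1). The order of the signature, the depth of nesting and the types of existential quantifiers are unrestricted. This class contains $\mathsf{MSL}(\omega)$.

*II. A matching lower bound.* The problem is Ackermann-hard already at first order, when each nested clause captures one variable and contains no further nesting (Theorem 5.1). Moreover, there are first-order programs of size $O(r^2)$ whose provable atoms form a regular set, but only for tree automata whose size is Ackermannian in $r$ (Corollary 5.5). Hence no extension of the method of automaton clauses to this class can have solved forms of primitive recursive size.

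*III. Undecidability when a function is captured.* Adding clause (2) to existential-free $\mathsf{MSL}(2)$ makes provability undecidable, even with one predicate (Theorem 6.1). Two other relaxations are undecidable at first order: assumptions about a captured variable, and universally quantified goals (Proposition 6.2).

### 1.3 Wider significance

For Horn clauses, moving from first order to higher order preserves decidability, and the known bounds grow with the order. With nested implications the picture changes. First-order programs are already as hard as any in our decidable class, and what matters is the type of the data that enters the context.

Decidability may be unexpected even at first order. Assumed clauses behave like stored code: they refer to the store, add to it and are run from it. Nevertheless, we prove that there are only finitely many stores up to observational equivalence (Theorem 3.1). The lower bound shows that this finiteness sets in very late. A short program can test terms for equality, which would normally make MSL undecidable, and its test is exact on an Ackermannian number of terms.

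### 1.4 Outline

Section 2 defines the language. Section 3 proves the finiteness theorem and Section 4 derives the decision procedure. Section 5 proves the lower bound and Section 6 the undecidability results. Section 7 discusses related work. Routine inductions are in the appendix.

## 2 Nested MSL Formulas

Types are given by $\gamma::=\iota\mid\gamma\to\gamma$, with $\mathsf{ord}(\iota)=0$ and $\mathsf{ord}(\gamma\to\gamma')=\max(\mathsf{ord}(\gamma)+1,\mathsf{ord}(\gamma'))$. We fix a finite signature $\Sigma$ of typed function symbols and a finite set $\Pi$ of monadic predicates on $\iota$. Terms are built from variables and symbols by well-typed application.

**Definition 2.1 (Goals and clauses).**

$$G,H\ ::=\ \mathsf{true}\mid P\,t\mid G\wedge H\mid\exists x{:}\gamma.\,G\mid C\supset G$$

$$C\ ::=\ \forall y.\,G\Rightarrow P\,y\ \mid\ \forall\bar y.\,G\Rightarrow P(f\,\bar y)$$

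Here $f\in\Sigma$ and the variables $\bar y$ are distinct. The term $y$ or $f\,\bar y$ is the *pattern* of the clause. The free variables of a clause are said to be *captured* by it. They can occur only in its body.

We omit the quantifiers of outermost clauses. A relational atom $R(t_1,\dots,t_n)$ abbreviates $\mathsf{Rel}(f_R\,t_1\cdots t_n)$, where $\mathsf{Rel}$ is a reserved predicate and $f_R$ is a first-order symbol reserved for $R$.

### 2.1 Proof system and decision problem

Let $D$ be a finite set of closed clauses and $G$ a closed goal. The judgement $D\vdash G$ is defined by the following rules, in which $t$ and $\bar s$ are closed terms.

- (T) $D\vdash\mathsf{true}$.
- (And) If $D\vdash G$ and $D\vdash H$, then $D\vdash G\wedge H$.
- (Ex) If $D\vdash G[t/x]$, then $D\vdash\exists x.\,G$.
- (Res) If $(\forall\bar y.\,G\Rightarrow A)\in D$ and $D\vdash G[\bar s/\bar y]$, then $D\vdash A[\bar s/\bar y]$.
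- (Aug) If $D\cup\{C\}\vdash G$, then $D\vdash C\supset G$.

The first four rules are those of Jochems et al., and the last is the usual rule for hereditary Harrop formulas [Miller et al. 1991]. Enlarging $D$ preserves provability. The *provability problem* is to decide, given an *instance* $(D,G)$, whether $D\vdash G$.

### 2.2 Stratification by order and capture

The *order* of an instance is the largest order of a type occurring in it. An instance is *$\iota$-capturing* if every variable captured by any of its clauses, at any depth, has type $\iota$. The instances without $\supset$ form $\mathsf{MSL}(\omega)$, and we write $\mathsf{MSL}(n)$ for those of order at most $n$.

### 2.3 Fast-growing functions and counter machines

Let $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{\,n}(n)$, the $n$-fold iterate. For $n\ge2$, the value $F_i(n)$ increases with both $i$ and $n$, and $F_{i+1}(n)\ge F_i(F_i(n))$. In particular $F_{i+1}(2)\ge F_i(i+3)$. Every primitive recursive function is bounded by some $F_c$ on arguments $n\geq 2$.

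The class ACK consists of the problems decidable in time $F_{p(n)}(p(n))$ for some primitive recursive $p$. Completeness refers to primitive recursive reductions [Schmitz 2016].

We use deterministic two-counter machines started with empty counters. Their halting problem is undecidable. They can simulate a Turing machine on a given input, with counter values bounded by an elementary function of its running time and input length [Minsky 1967]. For such a machine $M$, let $D_M$ contain the following clauses, and the symmetric ones for the second counter.

- If state $q$ increments and moves to $q'$: $\ (\exists x'.\,\mathsf{Succ}(x,x')\wedge R_{q'}(x',y))\Rightarrow R_q(x,y)$.
- If $q$ moves to $q'$ on zero, and otherwise decrements and moves to $q''$: $\ Z_0\,x\wedge R_{q'}(x,y)\Rightarrow R_q(x,y)$ and $(\exists x'.\,\mathsf{Succ}(x',x)\wedge R_{q''}(x',y))\Rightarrow R_q(x,y)$.
- If $q$ halts: $\ \mathsf{true}\Rightarrow R_q(x,y)$.

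Suppose that other clauses define $Z_0$ and $\mathsf{Succ}$, and let $t_0,t_1,\dots$ be a finite or infinite sequence of distinct terms. Suppose that $Z_0$ holds of $t_0$ alone, and that the pairs in $\mathsf{Succ}$ with a component in the sequence are exactly the pairs $(t_n,t_{n+1})$. Then $R_{q_0}(t_0,t_0)$ is provable if and only if $M$ halts from its initial state $q_0$ with every counter value an index of the sequence.

## 3 A Finiteness Theorem for Stores

We first study assumptions in isolation from terms and types. Fix a *width* $k\ge1$. *Store formulas* are the possibly infinite trees generated by

$$\varphi\ ::=\ x\mid\top\mid\varphi\wedge\varphi\mid\textstyle\bigvee_{i\in I}\varphi_i\mid\mathsf{put}\ \bar\theta.\,\varphi\mid\mathsf{get}\ \bar x.\,\varphi .$$

Here $I$ is countable, $\bar\theta$ is a $k$-tuple of formulas, and $\mathsf{get}$ binds a $k$-tuple of variables. We write $\bot$ for the empty disjunction. A *store* $S$ is any set of $k$-tuples of closed formulas. The relation $S\models\varphi$ is the least one closed under the usual rules for $\top,\wedge,\bigvee$ and the following two:

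- $S\models\mathsf{put}\ \bar\theta.\,\varphi$ if $S\cup\{\bar\theta\}\models\varphi$;
- $S\models\mathsf{get}\ \bar x.\,\varphi$ if $S\models\varphi[\bar\theta/\bar x]$ for some $\bar\theta\in S$.

Derivations are finite. So $\models$ is monotone in $S$, and it is *compact*: a formula that holds in $S$ holds in a finite subset of $S$. Write $S\approx S'$ if the same closed formulas hold in both. Because of $\mathsf{put}$, adding the same tuple to two equivalent stores leaves them equivalent.

**Theorem 3.1 (Finiteness).** *There is a constant $d$ such that, for every $k$, the stores of width $k$ fall into at most $N(k):=F_{2k+d}(k+2)$ equivalence classes.*

It suffices to prove the theorem for the calculus in which every formula has finite depth, by a truncation argument given in Appendix A. We work in that calculus for the rest of this section.

The idea is to explore the stores from the strongest downwards. Storing a tuple in which one component has been improved to $\top$ is a step upwards. The number of components other than $\top$ therefore gives a $k$-fold nested induction.

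### 3.1 Worlds

Write $\varphi\le_S\psi$ if every store that contains $S$ and satisfies $\varphi$ also satisfies $\psi$.

**Lemma 3.2 (Replacement).** *If $\theta_i\le_S\theta_i'$ for all $i$, then $\psi[\bar\theta/\bar x]\le_S\psi[\bar\theta'/\bar x]$ for every $\psi$ with free variables among $\bar x$.*

The proof is in Appendix A.

**Lemma 3.3.** *Every equivalence class has a largest member, which we call a* world. *For every world $w$:*

1. *If $\bar\theta\in w$ and $\eta_i\le_w\theta_i$ for all $i$, then $\bar\eta\in w$.*
2. *If $w\not\models\varphi$, there is a world $y\supseteq w$ such that $\varphi$ fails in $y$ and holds in every world properly containing $y$.*

*Proof.* Let $\hat S=\{\bar\theta\mid S\cup\{\bar\theta\}\approx S\}$. This set contains every store equivalent to $S$. Adding finitely many of its members to $S$, one at a time, does not change the class. So $\hat S\approx S$ by compactness.

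For (1), suppose $w\cup\{\bar\eta\}\models\chi$. Then $w\models\mathsf{put}\ \bar\eta.\,\chi$, so $w\models\mathsf{put}\ \bar\theta.\,\chi$ by Lemma 3.2, and hence $w\models\chi$. Thus $w\cup\{\bar\eta\}\approx w$.

For (2), compactness and Zorn's lemma give a maximal store $y\supseteq w$ in which $\varphi$ fails. By maximality $y=\hat y$. ∎

To check $\varphi\le_w\psi$, it is enough to consider the worlds containing $w$. For a set $U$ of worlds, let $\varphi|_U$ be the set of members of $U$ that satisfy $\varphi$. We extend this notation to tuples componentwise.

### 3.2 Adding one layer

Let $U$ be an upward closed set of worlds. Write $U^+$ for the set of worlds $y$ such that every world properly containing $y$ is in $U$. Note that $U\subseteq U^+$.

**Lemma 3.4.** *If $|U|=n$, then $|U^+|\le b(n):=n+2^{(n+1)2^{k(n+1)}}$.*

*Proof.* Let $y\in U^+\setminus U$. The *outcome* of a tuple $\bar\theta$ at $y$ is $*$ if $\bar\theta\in y$. Otherwise it is the world equivalent to $y\cup\{\bar\theta\}$, which lies in $U$. The *profile* of $y$ is the set of triples

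$$\big(\ \bar\theta|_U,\ \ \{i\mid y\models\theta_i\},\ \ \text{the outcome of }\bar\theta\text{ at }y\ \big)$$

as $\bar\theta$ ranges over all closed tuples. There are at most $(n+1)2^{k(n+1)}$ possible triples. So it suffices to show that two worlds $y,y'\in U^+\setminus U$ with the same profile are equal.

Write $\varphi\sim\varphi'$ if $\varphi|_U=\varphi'|_U$ and, in addition, $y\models\varphi$ iff $y'\models\varphi'$. We claim that substituting $\sim$-related closed formulas into any formula $\psi$ gives $\sim$-related results. For closed $\psi$ this says that $y\approx y'$, as required.

The two results agree on $U$ by Lemma 3.2, since $U$ is upward closed. For the other condition we use induction on the depth of $\psi$. Variables, $\top$, $\wedge$ and $\bigvee$ are immediate.

*Case $\mathsf{get}$.* The profiles are equal, so each $\bar\theta\in y$ has some $\bar\theta'\in y'$ with $\bar\theta\sim\bar\theta'$, and conversely. Extend the two substitutions by these tuples and apply the induction hypothesis.

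*Case $\mathsf{put}$.* The results are $\mathsf{put}\ \bar\theta.\,\chi$ and $\mathsf{put}\ \bar\theta'.\,\chi'$, where $\bar\theta\sim\bar\theta'$ and $\chi\sim\chi'$ by induction. The profiles are equal, so there is $\bar\eta$ with $\bar\theta\sim\bar\eta$ whose outcome at $y'$ is that of $\bar\theta$ at $y$. The tuples $\bar\eta$ and $\bar\theta'$ agree on $U\cup\{y'\}$, hence on all worlds containing $y'$. By Lemma 3.2 we may replace $\bar\theta'$ by $\bar\eta$.

If the common outcome is $*$, we are now comparing $y\models\chi$ with $y'\models\chi'$. If it is $u\in U$, we are comparing $u\models\chi$ with $u\models\chi'$. Both pairs agree because $\chi\sim\chi'$. ∎

### 3.3 Induction on rank

The *rank* of a tuple is the number of its components other than the formula $\top$. For $0\le j\le k+1$, the *$j$-view* $w^j$ of a world $w$ is the set of its tuples of rank less than $j$. Thus $w^0=\emptyset$ and $w^{k+1}=w$.

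Let $K_j(T)$ be the set of worlds with $j$-view $T$. A *cover* of $(j,T)$ is a finite, upward closed set of worlds that contains every world $v$ with $v^j\supsetneq T$.

**Lemma 3.5.** *Let $j\le k$, and let $U$ be a cover of $(j,T)$ with $|U|=n$. Then the worlds in $K_j(T)$ have at most $e(n):=2^{2^{k\,b(n)}}$ distinct $(j+1)$-views.*

*Proof.* Put $B=U^+$. By Lemma 3.4, it suffices to show that the $(j+1)$-view of $w\in K_j(T)$ is determined by the set $\{\bar\theta|_B\mid\bar\theta\in w^{j+1}\}$. Suppose that $w,w'\in K_j(T)$ give the same set, and let $\bar\eta\in w'$ have rank at most $j$. By symmetry, we need only show that $\bar\eta\in w$.

There is a tuple $\bar\theta\in w$ of rank at most $j$ with $\eta_i|_B\subseteq\theta_i|_B$ for all $i$. Choose one of least rank. By Lemma 3.3(1), it is enough to show that $\eta_i\le_w\theta_i$ for each $i$.

Suppose instead that some world containing $w$ satisfies $\eta_i$ but not $\theta_i$. By Lemma 3.3(2), it extends to a world $y$ that satisfies $\eta_i$ but not $\theta_i$, while every world properly containing $y$ satisfies $\theta_i$. Let $\bar\theta^\circ$ be $\bar\theta$ with its $i$th component replaced by $\top$. Since $\theta_i$ is not $\top$, this tuple has smaller rank than $\bar\theta$. So its rank is less than $j$, and $\bar\theta^\circ\notin w$ by our choice of $\bar\theta$.

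Now let $z\supsetneq y$ be any world. We have $\bar\theta\in z$ and $\top\le_z\theta_i$, so $\bar\theta^\circ\in z$ by Lemma 3.3(1). Hence $z^j\supsetneq w^j=T$, and so $z\in U$. This shows that $y\in B$, which contradicts $\eta_i|_B\subseteq\theta_i|_B$. ∎

*Proof of Theorem 3.1.* Define increasing functions by $g_{k+1}(n)=n+1$ and $g_j(n)=g_{j+1}^{\,e(n)}(n)$. We show, by downward induction on $j$, that

$$|U\cup K_j(T)|\le g_j(|U|)\quad\text{for every cover }U\text{ of }(j,T).$$

Note that $U\cup K_j(T)$ is again upward closed. For $j=k+1$, the set $K_j(T)$ has at most one element.

For $j\le k$, list the $(j+1)$-views of the worlds in $K_j(T)$ as $T_1,\dots,T_m$, with each view appearing before its proper subsets. Lemma 3.5 gives $m\le e(|U|)$. Put $U_0=U$ and $U_s=U_{s-1}\cup K_{j+1}(T_s)$.

A world $v$ with $v^{j+1}\supsetneq T_s$ has $v^j\supseteq T$. So either $v\in U$, or $v^{j+1}$ appears earlier in the list. Inductively, $U_{s-1}$ is therefore a cover of $(j+1,T_s)$, and $|U_s|\le g_{j+1}(|U_{s-1}|)$. Since $U_m=U\cup K_j(T)$, the claim follows.

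Every world has $0$-view $\emptyset$, so the empty set is a cover of $(0,\emptyset)$. Hence there are at most $g_0(0)$ worlds.

It remains to estimate this number. For $n\ge k+2$, the value $e(n)$ is bounded by an elementary function of $n$ alone, hence by $F_c(n)$ for a constant $c$ independent of $k$. On this range $g_{k+1}\le F_c$. If $g_{j+1}\le F_i$ with $i\ge c$, then

$$g_j(n)\le F_i^{\,F_i(n)}(n)\le F_{i+1}(F_i(n))\le F_{i+2}(n).$$

Thus $g_0(0)\le g_0(k+2)\le F_{2k+c+2}(k+2)$. ∎

## 4 From Finiteness to a Decision Procedure

**Theorem 4.1 (Decidability).** *Provability for $\iota$-capturing instances of arbitrary order is in ACK.*

By (Aug), we may move the program into the goal and consider a judgement $\emptyset\vdash G_0$. List the clause occurrences of $G_0$ as $C_1,\dots,C_m$, where we may assume $m\geq1$. Write $C_i=\forall\bar y_i.\,G_i\Rightarrow P_i\,p_i$, and let $\bar x_i$ be its captured variables.

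In this section, a *goal* is an atom or a substitution instance of a goal occurring in $G_0$. A *context* $\Delta$ is a finite set of closed clauses $C_i[\bar t/\bar x_i]$. Each clause instance remembers its index $i$. Write $\Delta\approx\Delta'$ if $\Delta\cup\Theta$ and $\Delta'\cup\Theta$ prove the same closed goals, for every context $\Theta$.

### 4.1 Contexts as stores

**Lemma 4.2.** *There are at most $N(k)$ classes of contexts, where $k=\sum_i(1+|\bar x_i|\,|\Pi|)$.*

*Proof.* We use tuples with a position $i$ for each clause, and a position $(i,x,Q)$ for each $x\in\bar x_i$ and $Q\in\Pi$. For each term variable $x:\iota$ and each $Q\in\Pi$, take a formula variable $x_Q$.

A goal whose free variables all have type $\iota$ is unfolded into a possibly infinite store formula:

$$[\![\mathsf{true}]\!]=\top\qquad[\![H\wedge H']\!]=[\![H]\!]\wedge[\![H']\!]\qquad[\![\exists x.\,H]\!]=\textstyle\bigvee_{t\text{ closed}}[\![H[t/x]]\!]$$

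$$[\![Q\,x]\!]=x_Q\qquad[\![C\supset H]\!]=\mathsf{put}\ [\![C]\!].\,[\![H]\!]\qquad[\![P(f\,\bar t)]\!]=\textstyle\bigvee_i\mathsf{get}\ \bar z.\,(z_i\wedge[\![G_i\sigma_i]\!]).$$

The tuple $[\![C_i[\bar s/\bar x_i]]\!]$ has $\top$ at position $i$. At position $(i,x,Q)$ it has $[\![Q\,s]\!]$, where $s$ is the term substituted for $x$. All its other components are $\bot$.

In the last equation, $i$ ranges over the clauses such that $P_i=P$ and $p_i\sigma_i=f\,\bar t$ for some substitution $\sigma_i$. The variables $\bar x_i$ are renamed apart from those of $\bar t$. The tuple $\bar z$ binds $x_Q$ at position $(i,x,Q)$, and binds fresh variables elsewhere.

The equations cover all cases, because no variable of function type is ever free. This is where we use the restriction on capture. Each right-hand side is a variable or begins with a connective, so the equations define a unique tree.

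Since patterns are shallow and linear, substitution into $\bar t$ does not change which of them match $f\,\bar t$. By induction on the depth to which the two trees are compared, it follows that

$$[\![H[s/x]]\!]=[\![H]\!]\big[\,[\![Q\,s]\!]/x_Q\,\big]_{Q\in\Pi}.$$

Consequently, for closed $H$, we have $\Delta\vdash H$ iff $[\![\Delta]\!]\models[\![H]\!]$. Both directions are inductions on derivations, and only atoms need comment. A derivation of $[\![P(f\,\bar t)]\!]$ chooses an index $i$ and a stored tuple. The conjunct $z_i$ holds exactly when the tuple represents an instance $C_i[\bar s/\bar x_i]$. The other conjunct is then the translation of the premise of (Res) for that instance.

Thus $[\![\Delta]\!]\approx[\![\Delta']\!]$ implies $\Delta\approx\Delta'$, and Theorem 3.1 applies. ∎

### 4.2 Terms

For closed terms $t,t'$ of the same type, write $t\approx t'$ if

$$\Delta\vdash P(t\,\bar u)\iff\Delta\vdash P(t'\,\bar u)$$

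for all contexts $\Delta$, predicates $P$ and closed arguments $\bar u$.

**Lemma 4.3 (Context lemma).** *Let $t\approx t'$. Let $\Delta$ and $H$ be a context and a goal, except that a variable $x$ may occur free in them. Then $\Delta[t/x]\vdash H[t/x]$ iff $\Delta[t'/x]\vdash H[t'/x]$.*

The proof is in Appendix B. It follows that application respects $\approx$, as does the operation $(\Delta,\bar t)\mapsto\Delta\cup\{C_i[\bar t/\bar x_i]\}$.

By Lemma 4.2, there are at most $2^{|\Pi|N(k)}$ classes of terms of type $\iota$. A class of type $\gamma\to\gamma'$ is determined by the map it induces from classes of type $\gamma$ to classes of type $\gamma'$. So there is a bound $M$ on the number of classes of contexts, and of terms of each type in the instance, that is primitive recursive in $N(k)$ and the size of the instance.

### 4.3 Small countermodels

Consider a many-sorted first-order language with a sort of contexts, and a sort for each type in the instance and each of its component types. Sorts may be empty. The language has the symbols of $\Sigma$ as constants, application operations, a context constant $\varepsilon$, operations $\mathsf{add}_i(\delta,\bar x_i)$, and relations $\hat P(\delta,x)$ and $\mathsf{In}_i(\delta,\bar x_i)$.

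Translate a goal $H$, relative to a context term $\delta$, by

$$(P\,t)^\delta=\hat P(\delta,t),\qquad(C_i[\bar s/\bar x_i]\supset H)^\delta=H^{\mathsf{add}_i(\delta,\bar s)},$$

commuting with $\mathsf{true}$, $\wedge$ and $\exists$. Let $\mathcal T$ consist of the universal closures of the following formulas, for all $i$ and $j$:

$$\mathsf{In}_i(\mathsf{add}_i(\delta,\bar x_i),\bar x_i),\qquad\mathsf{In}_i(\delta,\bar x_i)\to\mathsf{In}_i(\mathsf{add}_j(\delta,\bar z),\bar x_i),\qquad\mathsf{In}_i(\delta,\bar x_i)\wedge G_i^\delta\to\hat P_i(\delta,p_i).$$

*Proof of Theorem 4.1.* We show that $G_0$ is unprovable iff $G_0^\varepsilon$ fails in some model of $\mathcal T$ whose sorts have at most $M$ elements.

Suppose $\Delta\vdash H$. Then every model of $\mathcal T$ satisfies $H^\delta$, for any term $\delta$ that adds the members of $\Delta$ to $\varepsilon$, in any order and with any repetitions. This is an induction on the proof, using the three axioms in the case (Res).

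Conversely, interpret the sorts by the $\approx$-classes of contexts and closed terms, with $\varepsilon$ the class of the empty context. Interpret $\hat P(\Delta,t)$ as $\Delta\vdash P\,t$, and $\mathsf{In}_i(\Delta,\bar t)$ as $\Delta\cup\{C_i[\bar t/\bar x_i]\}\approx\Delta$. This structure is well defined by Section 4.2.

By induction on $H$, the formula $H^\delta$ holds at $\Delta$ exactly when $\Delta\vdash H$. The first two axioms hold by the definition of $\approx$, and the third by weakening and (Res). So this is a model of $\mathcal T$ of the required size, and $G_0^\varepsilon$ fails in it if $G_0$ is unprovable.

The procedure examines all structures within the bound $M$. Its running time is primitive recursive in $N(k)$ and the size $n$ of the instance. Since $k$ is polynomial in $n$, this is at most $F_{p(n)}(p(n))$ for a polynomial $p$. ∎

*Remark.* If no variables are captured, there are at most $2^m$ contexts. The same procedure is then elementary at each fixed order.

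## 5 Ackermann-Hardness at First Order

**Theorem 5.1.** *Provability is ACK-hard for instances of order 1 in which each nested clause captures a single variable and contains no further nesting. Hence provability for $\iota$-capturing instances is ACK-complete.*

The main step is an equality test. To compare two trees, we guess their children, place the guesses in an assumed clause, and use that clause to inspect both trees. The difficulty is that assumptions persist, so a recursive comparison could use a clause left behind by an outer one. We will choose the trees so that this is impossible.

### 5.1 Numerals

Fix $r\ge1$. Define a sequence $a(2),a(3),\dots,a(L)$ in $\mathbb N^r$ by $a(2)=(1,\dots,1)$ and

$$a(n)=(a_1,\dots,a_j,0,\dots,0),\ \ a_j>0\quad\Longrightarrow\quad a(n+1)=(a_1,\dots,a_{j-1},a_j-1,n,\dots,n).$$

The sequence decreases lexicographically, and it stops at the zero vector $a(L)$. Every entry of $a(n)$ is less than $n$. These two facts give:

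$$\text{if }2\le m\le n\text{ and }a(m),a(n)\text{ agree before position }l,\text{ then }a_l(n)\le a_l(m)<m.\tag{3}$$

**Lemma 5.2.** $L=F_r(2)-1$.

*Proof.* We claim that if the last $i$ entries of $a(n)$ equal $n-1$, then $a(F_i(n)-1)$ is obtained from $a(n)$ by setting them to zero. This is trivial for $i=0$.

For $i+1$, the first of the $i+1$ entries takes the $n$ values $n-1,\dots,0$ in turn. Each value first appears at an index $n'$ at which the last $i$ entries equal $n'-1$. By induction, it lasts until index $F_i(n')-1$, where those entries are zero. The process therefore ends at index $F_i^{\,n}(n)-1$. Now take $i=r$ and $n=2$. ∎

Take constants $\mathsf 0,\mathsf 1$ and an $r$-ary symbol $\mathsf{node}$. The *numerals* are

$$t_0=\mathsf 0,\qquad t_1=\mathsf 1,\qquad t_n=\mathsf{node}\ t_{a_1(n)}\cdots t_{a_r(n)}\quad(2\le n\le L).$$

They are pairwise distinct, by induction, because the vectors $a(n)$ are. For $r=2$ the vectors are $11,10,03,02,01,00$. For $r=3$ there are 2048 numerals.

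### 5.2 The equality test

For $1\le j\le r$, let $C_j(v_1,\dots,v_j)$ be the clause

$$\forall u_1\cdots u_r.\ \ \mathsf{Eq}(u_1,v_1)\wedge\dots\wedge\mathsf{Eq}(u_j,v_j)\Rightarrow P_j(\mathsf{node}\ u_1\cdots u_r).$$

Its *key* is $(v_1,\dots,v_{j-1})$. The program $E_r$ consists of the facts $Z_0\,\mathsf 0$ and $Z_1\,\mathsf 1$, and the clauses

$$Z_b\,x\wedge Z_b\,y\ \Rightarrow\ \mathsf{Eq}(x,y)\qquad(b=0,1),\tag{4}$$

$$\Big(\exists v_1\cdots v_r.\ \bigwedge_{j=1}^r\big(C_j(v_1,\dots,v_j)\supset(P_j\,x\wedge P_j\,y)\big)\Big)\ \Rightarrow\ \mathsf{Eq}(x,y).\tag{5}$$

Let $\Delta$ range over finite sets of closed instances of the $C_j$. Call $\Delta$ *$n$-safe* if no key of a clause in $\Delta$ is a prefix of the list of children of any $t_m$ with $2\le m\le n$. The empty set is $n$-safe for every $n$.

**Lemma 5.3.** *Let $n\le L$. Then $E_r\cup\Delta\vdash\mathsf{Eq}(t_n,t_n)$ for every $\Delta$. If $\Delta$ is $n$-safe and $E_r\cup\Delta$ proves $\mathsf{Eq}(t_n,s)$ or $\mathsf{Eq}(s,t_n)$, for any closed term $s$, then $s=t_n$.*

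*Proof.* The first claim follows by induction on $n$, taking the children of $t_n$ as witnesses in (5).

We prove the second claim by induction on $n$. If $n\le1$, no clause can prove $P_1\,t_n$. So (4) was used, and $s=t_n$.

Let $n\ge2$, and write $c_l=t_{a_l(n)}$ for the children of $t_n$. The proof must use (5), with some witnesses $\bar v$. Put $\Delta_j=\Delta\cup\{C_j(v_1,\dots,v_j)\}$. For each $j$, both $P_j\,t_n$ and $P_j\,s$ are provable from $E_r\cup\Delta_j$. In particular, $s$ has the form $\mathsf{node}\ s_1\cdots s_r$.

We show by an inner induction on $j$ that $v_j=c_j=s_j$. Assume this for all smaller indices, so that the new clause of $\Delta_j$ has key $(c_1,\dots,c_{j-1})$.

*The set $\Delta_j$ is $a_l(n)$-safe for every $l\le j$.* The clauses of $\Delta$ satisfy the condition because $a_l(n)<n$. Suppose the new key were a prefix of the children of $t_m$, with $2\le m\le a_l(n)$. Then $a(m)$ and $a(n)$ would agree before position $l$, contradicting (3). So the outer induction hypothesis applies, under $\Delta_j$, to every comparison involving one of $c_1,\dots,c_j$.

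*The proof of $P_j\,t_n$* uses some $C_j(w_1,\dots,w_j)\in\Delta_j$, and proves $\mathsf{Eq}(c_l,w_l)$ for all $l\le j$. Hence $w_l=c_l$ for all $l\le j$. Since $\Delta$ is $n$-safe, this clause is not in $\Delta$. It is therefore the new clause, and $v_j=c_j$.

*The proof of $P_j\,s$* uses some $C_j(w'_1,\dots,w'_j)\in\Delta_j$, and proves $\mathsf{Eq}(s_l,w_l')$ for all $l\le j$. For $l<j$ we have $s_l=c_l$, so $w_l'=c_l$. Again this must be the new clause. Thus $\mathsf{Eq}(s_j,c_j)$ is proved under $\Delta_j$, and $s_j=c_j$. ∎

### 5.3 Counting

Add the following Horn clauses, with one copy of the last for each $1\le j\le r$:

$$\mathsf{Eq}(x,t_0)\wedge\mathsf{Eq}(y,t_1)\Rightarrow\mathsf{Succ}(x,y),\qquad\mathsf{Eq}(x,t_1)\wedge\mathsf{Eq}(y,t_2)\Rightarrow\mathsf{Succ}(x,y),$$

$$\begin{aligned}\big(\exists w\,z\,v_1\cdots v_j.\ \ &\mathsf{Succ}(w,x)\wedge\mathsf{Eq}(x,\mathsf{node}\ v_1\cdots v_j\,\mathsf 0\cdots\mathsf 0)\\ {}\wedge{}&\mathsf{Succ}(z,v_j)\wedge\mathsf{Eq}(y,\mathsf{node}\ v_1\cdots v_{j-1}\,z\,x\cdots x)\big)\ \Rightarrow\ \mathsf{Succ}(x,y).\end{aligned}$$

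These clauses call $\mathsf{Eq}$ with no assumptions in force, so Lemma 5.3 applies with $\Delta=\emptyset$.

**Lemma 5.4.** *$\mathsf{Succ}(s,s')$ is provable iff $(s,s')=(t_n,t_{n+1})$ for some $n<L$.*

*Proof.* For the forward direction, use induction on the proof. The first two clauses are covered by Lemma 5.3. In the third, the premise $\mathsf{Succ}(w,x)$ makes $x$ a numeral $t_n$. The first equality test then identifies its children. The premise $\mathsf{Succ}(z,v_j)$ gives $a_j(n)>0$ and $z=t_{a_j(n)-1}$. So $j$ is the last nonzero position of $a(n)$, and the term compared with $y$ is $t_{n+1}$. Lemma 5.3 gives $y=t_{n+1}$.

The converse follows by induction on $n$, with the same witnesses. ∎

*Proof of Theorem 5.1.* Take a problem decided in time $F_{p(n)}(p(n))$, and an input of length $n$. Construct a two-counter machine $M$ that halts iff the input is accepted. If it halts, its counters are bounded by $F_i(F_i(i))$, for some $i\geq2$ that is primitive recursive in $n$. This bound is less than $F_{i+2}(2)$.

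Take $r=i+2$ and add $D_M$ to the clauses above. By Lemmas 5.2 and 5.4 and Section 2.3, the goal $R_{q_0}(\mathsf 0,\mathsf 0)$ is provable iff the input is accepted. The instance has order 1, and the $C_j$ contain no further nesting. Appendix C packs the variables $v_1,\dots,v_r$ into a single captured variable. ∎

**Corollary 5.5.** *The program $E_r$ has $O(r^2)$ symbols. The set $\{t\mid E_r\vdash\mathsf{Rel}\ t\}$ is regular, but every nondeterministic tree automaton for it has at least $F_r(2)$ states. Any set of first-order automaton clauses defining it uses at least $\log_2F_r(2)$ predicates.*

*Proof.* The set is regular because it is a union of classes of the finite congruence of Section 4.2. For each numeral, fix an accepting run on $f_{\mathsf{Eq}}\,t_n\,t_n$. If the runs for $m\ne n$ assigned the same state to the left child, the automaton would accept $f_{\mathsf{Eq}}\,t_m\,t_n$. This contradicts Lemma 5.3.

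Automaton clauses over $p$ predicates give a deterministic automaton whose states are the $2^p$ sets of predicates. ∎

## 6 Undecidable Extensions

### 6.1 Capturing a function

A captured function can receive an argument without that argument entering the context. This is enough to compare arbitrarily large numbers.

**Theorem 6.1.** *Provability is undecidable for existential-free $\mathsf{MSL}(2)$ instances over one predicate, extended by the single clause (2).*

*Proof.* Besides $\mathsf{throw}:\iota\to\iota$ and $\mathsf{catch}:(\iota\to\iota)\to\iota\to\iota$, take symbols $\mathsf c:\iota$ and $\mathsf{zero}:\iota\to\iota$. Add the clause $\mathsf{true}\Rightarrow V(\mathsf{zero}\ x)$, and put

$$h_0=\mathsf{zero},\qquad h_{n+1}=\mathsf{catch}\ h_n,\qquad s_0=\mathsf c,\qquad s_{m+1}=\mathsf{throw}\ s_m.$$

For $i>0$, let $A_i$ be the clause $\forall e.\,V(h_{i-1}\,e)\Rightarrow V(\mathsf{throw}\ e)$. For a finite set $I$ of positive integers, we claim:

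$$V(h_n\,s_m)\text{ is provable under the assumptions }\{A_i\mid i\in I\}\iff\min(I\cup\{n\})\le m.$$

We use induction on $m$. Both sides hold if $n=0$. For $n>0$, clause (2) reduces the goal to $V\,s_m$ under the assumptions indexed by $J=I\cup\{n\}$. If $m=0$, both sides fail. Otherwise, the goal is provable iff $V(h_{i-1}\,s_{m-1})$ is provable under $J$ for some $i\in J$. By induction, this holds iff $\min(J\cup\{i-1\})\le m-1$ for some $i\in J$, that is, iff $\min J\le m$.

So, without assumptions, $V(h_n\,s_m)$ tests whether $n\le m$. Represent a counter value $n$ by the pair $(h_n,s_n)$. Each machine state $q$ becomes an order-2 symbol that takes two such pairs. A halting state has the clause $\mathsf{true}\Rightarrow V(q\,h\,x\,g\,y)$. An increment of the first counter has

$$V(q'\,(\mathsf{catch}\ h)\,(\mathsf{throw}\ x)\,g\,y)\Rightarrow V(q\,h\,x\,g\,y).$$

A test uses an auxiliary symbol $d_q$, which searches for the predecessor:

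$$\begin{aligned}V(h\,\mathsf c)\wedge V(q'\,h\,x\,g\,y)&\Rightarrow V(q\,h\,x\,g\,y)\\ V(d_q\,h\,x\,g\,y\ \mathsf{zero}\ \mathsf c)&\Rightarrow V(q\,h\,x\,g\,y)\\ V(d_q\,h\,x\,g\,y\,(\mathsf{catch}\ h')\,(\mathsf{throw}\ x'))&\Rightarrow V(d_q\,h\,x\,g\,y\,h'\,x')\\ V(h\,(\mathsf{throw}\ x'))\wedge V(\mathsf{catch}\ h'\,x)\wedge V(q''\,h'\,x'\,g\,y)&\Rightarrow V(d_q\,h\,x\,g\,y\,h'\,x').\end{aligned}$$

Suppose $(h,x)$ represents $n$ and $(h',x')$ represents $n'$. The test in the first clause says $n\le0$. The tests in the last say $n\le n'+1$ and $n'+1\le n$. The second counter is treated symmetrically.

Assumptions are made only inside these tests, so each test starts without any. Hence $V(q_0\ \mathsf{zero}\ \mathsf c\ \mathsf{zero}\ \mathsf c)$ is provable iff the machine halts. ∎

### 6.2 Assumptions about variables

We record two simpler limits. The first is a familiar idiom of logic programming.

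**Proposition 6.2.** *Provability for $\iota$-capturing instances of order 1 becomes undecidable under either of the following extensions.*

1. *An assumed fact $P\,x$ may have a captured variable $x$ as its subject.*
2. *Goals $\forall z{:}\iota.\,G$ are allowed. They are proved by replacing $z$ with a new constant, and $z$ may be the subject of assumed clauses.*

*Proof.* In both cases we use $D_M$ and the fact $Z_0\,\mathsf 0$.

For (1), let $P$ be otherwise unused. The clause $(P\,x\supset P\,y)\Rightarrow\mathsf{Eq}(x,y)$ defines syntactic equality. Then $\mathsf{Eq}(\mathsf s\,x,y)\Rightarrow\mathsf{Succ}(x,y)$ supplies unbounded counters.

For (2), let $\mathsf{Name}(z)$ abbreviate the clause $(P\,z\supset Q\,\mathsf 0)\Rightarrow A\,z$. Let $\mathsf{Link}(x,z)$ abbreviate $\forall u\,v.\ \mathsf{Eq}(u,x)\wedge\mathsf{Eq}(v,z)\Rightarrow\mathsf{Succ}(u,v)$. Take $\mathsf{Name}(\mathsf 0)$ and

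$$\big((P\,v\Rightarrow Q\,\mathsf 0)\supset A\,u\big)\Rightarrow\mathsf{Eq}(u,v),$$

$$\big(\forall z.\ \mathsf{Name}(z)\supset(\mathsf{Link}(x,z)\supset\mathsf{Grow}(z))\big)\Rightarrow\mathsf{Grow}(x),\qquad R_{q_0}(\mathsf 0,\mathsf 0)\Rightarrow\mathsf{Grow}(x).$$

Suppose only $\mathsf{Name}$ and $\mathsf{Link}$ clauses have been assumed. A proof of $\mathsf{Eq}(u,v)$ must use $\mathsf{Name}(u)$, and then derive $P\,v$ from the sole fact $P\,u$. So $\mathsf{Eq}$ is the identity on the named constants.

A proof of $\mathsf{Grow}(\mathsf 0)$ therefore creates a successor chain of any chosen finite length, and then runs $M$ on it. Such a proof exists iff $M$ halts. ∎

## 7 Conclusion and Related Work

The decidability of provability for higher-order MSL extends to nested implications that capture individuals, and fails once a function can be captured. In the decidable case, one captured variable raises the complexity from elementary at each order to ACK-complete at first order.

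*Complexity.* Our lower bound uses existential quantifiers and an unbounded number of predicates. We have not determined the complexity at first order without them. The decision procedure is an exhaustive search, and finding a goal-directed one remains open.

### Related work

*MSL and automaton clauses.* The closest work is that of Jochems et al. [2023], whose syntax and proof rules we extend. Their automaton clauses contain universal goals whose assumptions concern only the newly bound variables. Our language has no universal goals, so it generalises their input language but not their solved forms. We study provability only, and make no claim about classical entailment for nested implications.

*Embedded implications.* Implications in goals go back to Gabbay and Reyle [1984] and to the hereditary Harrop formulas of Miller et al. [1991]. Bonner [1990] studies their complexity in Datalog. For intuitionistic logic without function symbols, Schubert et al. [2016] show that the class $\Sigma_1$ of the Mints hierarchy is EXPSPACE-complete, and that $\Delta_2$ is undecidable even with monadic predicates. Proposition 6.2(2) uses fresh constants in a similar way. We know of no earlier decidability result for nested MSL clauses over an infinite term universe.

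*Diego's theorem.* Diego [1966] proved that there are finitely many implicational formulas in finitely many atoms, up to intuitionistic equivalence. Bezhanishvili et al. [2021] extended this to implicative semilattices with a nucleus, by showing that the construction of universal models terminates. Our use of maximal refuting worlds, and of layers added from the top, comes from this tradition. The new ingredients are the storage of tuples of formulas and the induction on rank. Lemmas 3.2 and 4.3 follow the method of Milner's context lemma [1977].

*Ackermannian bounds.* The lengths of controlled lexicographic descents are well understood [Figueira et al. 2011], and Lemma 5.2 is an instance. Using them to keep recursive tests apart was suggested to us by the colourings of Kojman and Shelah [1999].

*Handlers and higher-order store.* Dal Lago and Ghyselen [2024] and Kobayashi [2025] prove undecidability for higher-order languages with effects such as handlers, exceptions and references. In those languages a new binding can hide or overwrite an old one. In our setting every assumption stays available, which Theorem 3.1 relies on and Theorem 6.1 has to overcome.

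## A Supporting Material for Section 3

*Reduction to finite depth.* Write $\varphi\sqsubseteq_h\varphi'$ if $\varphi$ results from $\varphi'$ by replacing some subformulas at depth at least $h$ by $\bot$. The root has depth 0. Extend this to tuples componentwise, and to stores by requiring each tuple on either side to be related to one on the other.

The relation is preserved by substituting related formulas. If $h\ge1$, related formulas have the same root, and their immediate subformulas are $\sqsubseteq_{h-1}$-related. Now suppose $S\sqsubseteq_hS'$ and $\varphi\sqsubseteq_h\varphi'$.

- If $S\models\varphi$, then $S'\models\varphi'$. This is an induction on the derivation, with $h=0$, using that $\bot$ has no derivation.
- If $S'\models\varphi'$ has a derivation with at most $h$ rules on each branch, then $S\models\varphi$. This is an induction on $h$.

Take finitely many pairwise inequivalent stores. For each pair, choose a formula that holds in just one of them, together with its derivation. Let $h$ exceed the heights of these derivations, and truncate all the formulas and stores at depth $h$. By the two facts above, the truncated formulas still separate the truncated stores. So a bound for the finite-depth calculus holds in general.

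*Proof of Lemma 3.2.* The hypothesis is inherited by larger stores. So it suffices to show the following, for every $\psi$ and every finite set $X$ of tuples with free variables among $\bar x$:

$$S\cup X[\bar\theta/\bar x]\models\psi[\bar\theta/\bar x]\quad\text{implies}\quad S\cup X[\bar\theta'/\bar x]\models\psi[\bar\theta'/\bar x].$$

We use induction on the derivation. First let $\psi$ not be a variable. Then the last rule is determined by the root of $\psi$, and its premises again have the displayed form. For $\mathsf{put}$, add the stored tuple to $X$. For $\mathsf{get}$, the retrieved tuple is a closed member of $S$ or an instance of a member of $X$; substitute that member into the body. Apply the induction hypothesis and the same rule.

If $\psi=x_i$, the same derivation proves the closed formula $\theta_i$, which is not a variable. The previous case gives $S\cup X[\bar\theta'/\bar x]\models\theta_i$. Now use $\theta_i\le_S\theta_i'$. ∎

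## B Supporting Material for Section 4

*Proof of Lemma 4.3.* By symmetry one direction suffices. We use induction on the proof of $\Delta[t/x]\vdash H[t/x]$, for all $\Delta$ and $H$ at once. The rules (T), (And), (Ex) and (Aug) follow directly from the induction hypothesis, with closed witnesses left unchanged.

Suppose $H=P(f\,\bar s)$. The last rule uses $C[t/x]$ for some $C\in\Delta$. The pattern of $C$ does not contain $x$, and it already matches $f\,\bar s$, say by $\sigma$. If $G$ is the body of $C$, then the premise is $(G\sigma)[t/x]$. Apply the induction hypothesis, and then (Res) with $C[t'/x]$.

Suppose $H=P(x\,\bar s)$. The same proof concludes $P(t\,\bar s)[t/x]$, and $t$ is headed by a function symbol. The previous case gives $\Delta[t'/x]\vdash P(t\ \bar s[t'/x])$. Since $t\approx t'$, we obtain $\Delta[t'/x]\vdash P(t'\ \bar s[t'/x])$. ∎

## C Supporting Material for Section 5

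*One captured variable suffices.* Add an $r$-ary symbol $\mathsf{tup}$ and unary symbols $\pi_1,\dots,\pi_r$. For each $Q\in\{Z_0,Z_1,P_1,\dots,P_r\}$ and each $l\le r$, add a predicate $Q^l$ and the clauses

$$Q\,v_l\Rightarrow Q^l(\mathsf{tup}\ v_1\cdots v_r),\qquad Q^l\,w\Rightarrow Q(\pi_l\,w).$$

In (5), replace $\exists v_1\cdots v_r$ by $\exists w$, and each $v_l$ by $\pi_l\,w$. The nested clauses now capture only $w$.

Define an erasure of closed terms as follows. Put $|f\,t_1\cdots t_n|=f\,|t_1|\cdots|t_n|$ for old symbols $f$, and $|\pi_l(\mathsf{tup}\ t_1\cdots t_r)|=|t_l|$. Every other term erases to $f_{\mathsf{Eq}}\,\mathsf 0\,\mathsf 0$, of which no $Q$ is ever provable. Erase assumed clauses by erasing the terms $\pi_l\,w$ in them.

We claim that an atom $Q\,t$ or $R(\bar t)$ is provable in the new program under $\Delta$ iff its erasure is provable in the old program under $|\Delta|$.

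From left to right, use induction on the proof. A proof of $Q(\pi_l\,w)$ must have $w=\mathsf{tup}\ \bar t$ and contain a proof of $Q\,t_l$, which has the same erasure. Every other step erases to an old step, with witnesses $v_l=|\pi_l\,w|$ in (5).

From right to left, use induction on the old proof. If $Q\,|t|$ is provable, then $|t|$ is headed by $\mathsf 0$, $\mathsf 1$ or $\mathsf{node}$. Repeatedly reducing $\pi_l(\mathsf{tup}\ \bar t)$ to $t_l$ at the root of $t$ therefore exposes the same head. The new clauses perform these reductions, after which the old step can be repeated. Old witnesses are their own erasures, and in (5) we take $w=\mathsf{tup}\ \bar v$.

In particular, the two programs agree on the goal $R_{q_0}(\mathsf 0,\mathsf 0)$. ∎
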